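# From the Individual to the Population: Identifiability of Nonlinear Mixed-Effects Models from One Observation per Individual

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear mixed-effects (NLME) models are often fitted to data that are too sparse to determine the parameters of any individual. Convergence theorems for the fitting algorithms, including variational autoencoders (VAEs), leave open whether such data determine the population parameters. This paper answers the question for generic parameters and additive errors in the extreme case of one scalar observation per individual. First, for a large class of models with log-normal parameters, the Fisher information is nonsingular almost everywhere if and only if the sensitivities of the structural model are linearly independent functions of the random effects. The number of random effects is arbitrary. Second, for rational differential equation models that admit a change of the time unit and have no scaling symmetry, one noisy observation per individual, taken at one of two fixed times, identifies globally everything that complete noise-free curves identify. Third, the decoder may be unknown. The distribution of one output of almost every deep tanh network with a Gaussian input determines the network up to an orthogonal map of the latent space.

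**Keywords:** Identifiability, Nonlinear Mixed-Effects Modeling, Sparse Sampling, Fisher Information, Variational Autoencoder, Pharmacometrics

## 1 Introduction

An NLME model describes each patient by a Gaussian latent vector $z$, which a structural model $f$ maps to the expected measurements. The same construction is the generative part of a VAE, where $f$ is called the decoder. Rohleff and Schropp [15] recently proved that a VAE with importance-weighted statistics and a growing number of samples converges to the stationary points of the marginal likelihood.

This limit is meaningful only if the likelihood determines the population parameters. The local convergence result [15, Theorem 3(iii)] assumes a negative definite Hessian, and the corresponding assumption on the variational E-step is motivated there by the identifiability of the individual parameters. However, population pharmacokinetics was developed for routine data with very few samples per patient [16]. In the extreme case, a patient contributes one number,
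$$x=f(z)+\sigma\varepsilon,\qquad z\sim\mathcal N(m,\Omega)\ \text{ in }\mathbb R^d .$$
Even without noise, this number only locates $z$ on a hypersurface. Three questions arise. First, when does the distribution of $x$ carry information about every component of $(m,\Omega,\sigma)$? Second, can distant parameters give the same distribution, apart from the symmetries of the model? Third, what remains true if the decoder has unknown parameters, such as network weights?

The approach rests on periodicity. A model with log-normal parameters depends on $z$ through $e^z$, so it is periodic in imaginary directions. An exponential tilt of the observation moves a narrow Gaussian along a curve, and periodicity prevents this curve from satisfying any accidental relation. This gives local identifiability. Globally, a correspondence between equivalent parameters has to preserve the heat equation satisfied by all Gaussian expectations, which forces it to be affine. Section 3 states the three resulting theorems, Section 4 outlines their proofs, and Section 5 applies them to the theophylline model of [15].

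*Related work.* Lavielle and Aarons [11] showed by examples that a population can be identifiable although its individuals are not. Janzén et al. [7] give methods to analyze a given model from its complete output curves. Numerical checks are developed in [2, 17], and the VAE of [12] assumes structural identifiability. For a single system with $d$ parameters, $2d+1$ generic experiments suffice [18]. Snapshots of populations are studied for linear systems with random initial states [22], and for latent dynamics up to a nonlinear change of variables [10]. These works do not give a general criterion for a fixed design with fewer observations than random effects.

For VAEs, the results of [8, 9] need an injective or weakly injective decoder, and those of [3, 4] need many outputs. One output is not enough for every decoder, since inequivalent cubic polynomials of a Gaussian vector can have the same distribution (Grünbaum's example, see [3, Section 2]). Fefferman [5] identifies a generic tanh network from its input-output map. Here, the input is never observed.

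## 2 Background

### 2.1 NLME Models with One Observation

Individuals are independent, and each one contributes
$$x=f_\beta(z)+\sigma\varepsilon,\qquad z\sim\mathcal N(m,\Omega),\quad \varepsilon\sim\mathcal N(0,1),\tag{2.1}$$
where $z\in\mathbb R^d$ and $\varepsilon$ are independent and $\sigma>0$. The vector $\beta$ collects the parameters without random effects and lies in an open set $\mathcal B\subset\mathbb R^{n_\beta}$. The case $n_\beta=0$ is a known decoder. The covariance matrix lies in one of the following manifolds $\mathcal C$.

- **(C1)** The positive definite block diagonal matrices for a fixed partition. This includes diagonal and unstructured matrices. Here, put $r=d$.
- **(C2)** The positive semidefinite matrices of a fixed rank $r$, with $2\le r\le d$.

Write $\vartheta=(\beta,m,\Omega)\in\mathcal P=\mathcal B\times\mathbb R^d\times\mathcal C$ and $\theta=(\vartheta,\sigma^2)$. "Almost every" (a.e.) refers to Lebesgue measure in charts. The Fisher information of $x$ is $I(\theta)$.

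### 2.2 Laplace Transforms

The decoder will be bounded below and integrable. For $s>0$, let
$$L_s(\vartheta)=\mathbb E_\vartheta\big[e^{-sf_\beta(z)}\big],\qquad\text{so that}\qquad \mathbb E_\theta\big[e^{-sx}\big]=e^{s^2\sigma^2/2}L_s(\vartheta).\tag{2.2}$$
The lower bound and Jensen's inequality give $\log L_s=O(s)$ as $s\to\infty$. Hence, the law of $x$ determines both $\sigma$ and the law of $f_\beta(z)$.

Let $g$ be smooth, with all derivatives of at most exponential growth. Along a smooth curve in $\mathbb R^d\times\mathcal C$,
$$\frac{d}{dt}\,\mathbb E[g(z)]=\mathbb E\big[\dot m\cdot\nabla g+\tfrac12\dot\Omega:\nabla^2g\big],\qquad B:B'=\operatorname{tr}(BB').\tag{2.3}$$
This follows by Gaussian integration by parts from $z=m+W\xi$, where $\Omega=WW^\top$ is a smooth local factorization.

### 2.3 Rational ODE Models

A *rational model* is given by
$$\dot u=F(u,\phi),\qquad u(0)=u_0(\phi),\qquad f(t,z)=H(u(t),\phi),\qquad \phi=(e^{z_1},\dots,e^{z_d}),\tag{2.4}$$
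where $F$, $u_0$ and $H$ are rational functions. The solution is required to exist for all $t\ge0$ and all $z$, with no denominator vanishing along it.

A *symmetry* is an affine bijection $T$ of $\mathbb R^d$ with $f(t,Tz)=f(t,z)$ for all $t$ and $z$. A *scaling symmetry* is a vector $a\ne0$ such that all translations along $a$ are symmetries. The familiar example is the joint rescaling of bioavailability and volume.

### 2.4 Laurent Series and Tame Directions

For an open ball $U\subset\mathbb R^d$, let $\mathcal R=\mathcal R(U)$ be the set of real series
$$\sum_{\alpha\in\mathbb Z^d}c_\alpha e^{\alpha\cdot z}$$
that converge absolutely on $U$. They are Laurent series in $\phi$. Each one is holomorphic on $U+i\mathbb R^d$, has the periods $2\pi i\mathbb Z^d$, and determines its coefficients. The set $\mathcal R$ is an integral domain and is closed under differentiation.

**Definition 1 (Tame direction).** A vector $v\in\mathbb R^r$ is *tame* for $g:\mathbb R^r\to\mathbb R$ if there are $\alpha_0,\dots,\alpha_J\in\mathbb R^r$, with $\alpha_j\cdot v<0$ for $j\ge1$, and a power series $\Psi$, convergent near $0$, such that
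$$g(y)=e^{\alpha_0\cdot y}\,\Psi\big(e^{\alpha_1\cdot y},\dots,e^{\alpha_J\cdot y}\big)$$
whenever all arguments of $\Psi$ are sufficiently small.

The tame directions form an open set.

## 3 Main Results

### 3.1 Assumptions

**Assumption 1 (Regularity).** The function $f$ is real analytic on $\mathcal B\times\mathbb R^d$. Locally uniformly in $\beta$, it is bounded below, and $f$ and each of its partial derivatives have a bound of the form $Ce^{C\|z\|}$.

**Assumption 2 (Laurent expansion).** For every $\beta$, there is a ball $U$ such that $f_\beta$ and its $\beta$-derivatives up to order four belong to $\mathcal R(U)$.

**Assumption 3 (No redundancy).** For a.e. $\beta$, the $d+n_\beta$ functions $\partial_{z_j}f_\beta$ and $\partial_{\beta_l}f_\beta$ on $\mathbb R^d$ are linearly independent over $\mathbb R$.

**Assumption 4 (Change of the time unit).** For the model (2.4), there is $\rho\in\mathbb R^d$ with $f(t,z+c\rho)=f(e^ct,z)$ for all $t\ge0$, $z\in\mathbb R^d$ and $c\in\mathbb R$.

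### 3.2 Local Identifiability

**Theorem 1 (Fisher information of one observation).** *Let Assumptions 1 and 2 hold. Then $I(\theta)$ is nonsingular for a.e. $\theta$ if and only if Assumption 3 holds.*

*The same equivalence holds for $n$ observations per individual, i.e., for an $\mathbb R^n$-valued $f$ and $\varepsilon\sim\mathcal N(0,I_n)$.*

Assumption 3 excludes only relations whose coefficients are constant in $z$. It is therefore much weaker than individual identifiability, and it does not restrict $d$.

### 3.3 Global Identifiability of ODE Models

In the second theorem, $n_\beta=0$ and the covariance model is (C1).

**Theorem 2 (One observation determines the law of the curve).** *Consider a rational model without scaling symmetry that satisfies Assumption 4. Let $t_1\neq t_2$ be any positive times, and let $f(t_1,\cdot)$ satisfy Assumption 1. Then, for a.e. $\theta$, one observation at $t_1$ has nonsingular Fisher information, and the following are equivalent for every $\theta'$.*

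*(a) One observation at $t_1$ has the same law under $\theta$ and $\theta'$, and so does one observation at $t_2$.*

*(b) $\sigma'=\sigma$, and the random curve $f(\cdot,z)$ has the same law under $\theta$ and $\theta'$.*

*(c) $\sigma'=\sigma$, and a symmetry of the model maps $\mathcal N(m,\Omega)$ to $\mathcal N(m',\Omega')$.*

Statement (a) concerns two distributions on the real line. No individual is measured twice.

**Corollary 1 (Maximum likelihood).** *In the setting of Theorem 2, let half of $N$ individuals be observed at $t_1$ and the others at $t_2$. The following holds for a.e. true parameter $\theta_0$. Let $\Theta_0$ be a compact neighborhood of $\theta_0$ in which no other point is related to $\theta_0$ by (c). Then the maximum likelihood estimator on $\Theta_0$ is strongly consistent and asymptotically normal, with the inverse Fisher information as covariance. Almost surely, the Hessian of the log-likelihood at the estimator is negative definite for all large $N$.*

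The last statement supplies the curvature hypothesis of [15, Theorem 3(iii)].

### 3.4 Global Identifiability of Unknown Decoders

**Theorem 3 (One observation determines the decoder).** *Let Assumptions 1–3 hold, and suppose that $n_\beta=0$ or that the covariance model is (C2). Suppose that the tame directions of $f_\beta\circ\iota$ are dense for every $\beta$ and every affine injection $\iota:\mathbb R^r\to\mathbb R^d$. Then, for a.e. $\theta$ and every $\theta'$, the following are equivalent.*

*(a) The observation (2.1) has the same law under $\theta$ and $\theta'$.*

*(b) $\sigma'=\sigma$, and there is an affine bijection $T$ between the supports of the two Gaussians that maps $\mathcal N(m,\Omega)$ to $\mathcal N(m',\Omega')$ and satisfies $f_{\beta'}\circ T=f_\beta$.*

*In case (C2), this remains true if $\Omega'$ is allowed to have rank below $r$.*

**Corollary 2 (Neural decoders).** *Fix a fully connected architecture with $r\ge2$ inputs, one or more hidden tanh layers, a first hidden layer of width at least $r$, and one affine output. Let $\xi\sim\mathcal N(0,I_r)$. For a.e. choice of weights and biases, the network $G$ has the following property. If $G'$ is any network of this architecture and*
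$$G(\xi)+\sigma\varepsilon\overset{d}{=}G'(\xi)+\sigma'\varepsilon,$$
*then $\sigma'=\sigma$ and $G=G'\circ O$ for an orthogonal matrix $O$.*

### 3.5 Discussion

#### 3.5.1 The assumptions

- *Regularity.* Consider a linear compartment model whose rates and output coefficients are monomials in $\phi$. Its propagator is a contraction in the $\ell^1$ norm, so variation of constants bounds each derivative by a Laurent polynomial in $\phi$. This gives Assumption 1. The same argument covers Michaelis-Menten elimination, whose Jacobian is also compartmental.
- *Laurent expansion.* Linear compartment models with finitely many bolus doses and infusions are entire in the rate constants and satisfy Assumption 2. So do rational models under Assumption 4 (Lemma 5). The assumption cannot be dropped. The function $z_1^2+z_2^2$ satisfies Assumptions 1 and 3, but its rotation invariance makes $I(\theta)$ singular for unstructured $\Omega$.
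- *No redundancy.* For a known decoder, Assumption 3 says that the exponents of its Laurent series span $\mathbb R^d$. Thus, it suffices to find $d$ terms with independent exponents. If there are none, the model is a function of fewer monomials in $\phi$, and these are again log-normal.
- *Time unit.* Assumption 4 follows from dimensional analysis when the input is a single dose at time zero and every parameter involving the unit of time is a component of $\phi$.

#### 3.5.2 Scope

The theorems are qualitative. The information in one observation can be very small, and no sample size is claimed. The Gaussian law of $z$ and the additive error are used in the proofs. The exceptional null set cannot be removed (Section 5). It remains open whether one common sampling time suffices for global identifiability, up to the symmetries of $f(t_1,\cdot)$, in every model of Theorem 2.

## 4 Proof Strategy

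Steps 1 and 2 give Theorem 1. Steps 3 and 4 pass from local to global identifiability. The proofs are in the Appendix.

### 4.1 Preliminaries: Laurent Series along Lines

> *Idea.* A Laurent series is quasi-periodic along an imaginary line, whereas a rational function has a limit at infinity. Only constants have both properties.
> *Uses.* Periodicity and Kronecker's approximation theorem.
> *Provides.* Linear independence of the sensitivities implies their algebraic independence.

**Lemma 1 (Lines).** *Let $h=h_1/h_2$ with $h_1,h_2\in\mathcal R$, where $h_2$ has no zero in a ball $U'\subset U$. Let $w:U'\to\mathbb R^d$ be real analytic. Suppose that, for every $z\in U'$, the function $s\mapsto h(z+sw(z))$ is rational near $s=0$. Then $a\cdot\nabla h\equiv0$ for every $a$ in*
$$E=\{\alpha\in\mathbb Z^d:\ \alpha\cdot w\equiv0\}^\perp .$$

**Lemma 2 (Algebraic independence).** *If the first partial derivatives of $f\in\mathcal R$ are linearly independent, then no nonzero real polynomial $P$ satisfies $P(\nabla f)\equiv0$.*

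The straight lines in the proof of Lemma 2 go back to Gordan and Noether [6]. Kronecker's theorem is also used for network identification in [21].

### 4.2 Step 1: The Tilted Path

> *Idea.* Weighting $\mathcal N(m,\epsilon\Omega)$ by $e^{-\lambda f/\epsilon}$ moves its mass to a point $z_m(\lambda)$. A relation that holds along every such path produces a first integral, and Lemma 1 excludes it.
> *Uses.* Lemma 1 and the Wronskian criterion.
> *Provides.* Independent functions remain independent along a.e. path.

For small $\lambda$, let $z_m(\lambda)$ be the analytic solution of
$$z+\lambda\,\Omega\nabla f(z)=m,\qquad z_m(0)=m.\tag{4.1}$$

**Lemma 3 (Independence along the path).** *Let $f\in\mathcal R$ be real analytic on $\mathbb R^d$, with linearly independent first partial derivatives. Let $\Omega\in\mathcal C$ satisfy $\Omega\alpha\ne0$ for all $\alpha\in\mathbb Z^d\setminus\{0\}$. Let $g_1,\dots,g_n\in\mathcal R[\lambda]$ be linearly independent over $\mathbb R$, with coefficients that are real analytic on $\mathbb R^d$. Then, for a.e. $m\in\mathbb R^d$, the germs of $g_j(z_m(\lambda),\lambda)$ at $\lambda=0$ are linearly independent.*

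Proving independence through the constants of a derivation is a classical method of functional transcendence, see e.g. Ax [1].

### 4.3 Step 2: Regular Parameters

> *Idea.* Laplace's method transfers Step 1 to small covariance matrices. Analyticity in the scale of $\Omega$ then removes the smallness.
> *Uses.* Step 1 and Assumptions 1 and 2.
> *Provides.* An identity between expectations implies an identity between functions of $z$.

Let $\mathcal H_\beta$ be the span of all products of at most four partial derivatives of $f$ with respect to $(\beta,z)$, each of order between one and four. The empty product $1$ is included. This is a finite-dimensional space of functions of $z$. The parameter $\vartheta$ is called *regular* if, for $h_0,\dots,h_4\in\mathcal H_\beta$,
$$\sum_{j=0}^4s^j\,\mathbb E_\vartheta\big[h_j\,e^{-sf_\beta}\big]=0\ \text{ for all }s>0\quad\Longrightarrow\quad h_0=\dots=h_4=0\ \text{ on }\mathbb R^d.\tag{4.2}$$

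**Proposition 1 (Regularity is generic).** *Let Assumptions 1 and 2 hold, and let $\partial_{z_1}f_\beta,\dots,\partial_{z_d}f_\beta$ be linearly independent for a.e. $\beta$. Then a.e. $\vartheta$ is regular.*

Let $\mathcal G$ be the set of regular $\vartheta$ at whose $\beta$ the functions in Assumption 3 are independent.

**Lemma 4 (Immersion).** *Let Assumptions 1 and 2 hold and let $\vartheta\in\mathcal G$. Then no nonzero tangent vector at $\theta$ annihilates all the functions $\mathbb E_\theta[e^{-sx}]$, $s>0$.*

### 4.4 Step 3: The Heat Equation

> *Idea.* Near a typical parameter, an equivalent parameter is described by a smooth map $\tau$. Since $L_s$ solves the heat equation, so does $L_s\circ\tau$. Step 2 turns this into differential equations for $\tau$.
> *Uses.* Step 2, Lemma 2 and Sard's theorem.
> *Provides.* One equality of laws extends to all translates of the two Gaussians.

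**Proposition 2 (Equivalences are affine).** *Let Assumptions 1–3 hold, and suppose that $n_\beta=0$ or that the covariance model is (C2). Let $f^\circ$ be a second decoder satisfying Assumption 1, possibly $f^\circ=f$. The following holds for a.e. $\vartheta$.*

*Suppose that $\vartheta'$ gives each of $f$ and $f^\circ$ the same law as $\vartheta$ does. In case (C2), $\Omega'$ may have any rank up to $r$. Then there are $d\times r$ matrices $W,A$ of rank $r$, with $W=I$ if $r=d$, and $\Sigma,\Sigma'\succ0$, such that $\Omega=W\Sigma W^\top$, $\Omega'=A\Sigma'A^\top$ and*
$$f_\beta\big(m+W(y+\xi)\big)\overset d=f_{\beta'}\big(m'+A(y+\xi')\big)\qquad\text{for all }y\in\mathbb R^r,\tag{4.3}$$
*where $\xi\sim\mathcal N(0,\Sigma)$ and $\xi'\sim\mathcal N(0,\Sigma')$. The same identity holds for $f^\circ$.*

The computation is modeled on Lie's determination of the symmetries of the heat equation [13, Chapter 2].

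### 4.5 Step 4: Expansion at Infinity

> *Idea.* Moving $y$ to infinity in (4.3) exposes the coefficients of all powers of both decoders. Comparing the powers shows that the two covariance matrices agree.
> *Uses.* Step 3 and a common tame direction.
> *Provides.* Equality of functions instead of equality of laws.

**Proposition 3 (Rigidity).** *Let $f,g$ be real analytic on $\mathbb R^r$ with a common tame direction, and let the first partial derivatives of $f$ be linearly independent. Let $\xi\sim\mathcal N(0,\Sigma)$ and $\xi'\sim\mathcal N(0,\Sigma')$. If $f(y+\xi)\overset d=g(y+\xi')$ for all $y$, then $\Sigma=\Sigma'$ and $f=g$.*

**Lemma 5 (Rational models).** *Let a rational model satisfy Assumption 4, and let $t>0$.*

*(i) $f(t,\cdot)$ satisfies Assumption 2.*

*(ii) If the coordinates of $v'$ are rationally independent, then $v'-K\rho$ is tame for $f(t,\cdot)$ for all large $K$.*

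*(iii) If there is no scaling symmetry, then $f(t,\cdot)$ satisfies Assumption 3 and has no nonzero real period.*

## 5 Examples

### 5.1 The Theophylline Model

The structural model of [15] has the parameters $\phi=(k_a,k_e,V)$ and, for a dose $D$, reads
$$f=\frac{Dk_a}{V(k_a-k_e)}\big(e^{-k_et}-e^{-k_at}\big)=\frac{Dk_a}{V}\Big(t-\frac{k_a+k_e}{2}\,t^2+\dots\Big).$$
Assumption 4 holds with $\rho=(1,1,0)$. The monomials $k_a/V$, $k_a^2/V$ and $k_ak_e/V$ have independent exponents, so there is no scaling symmetry. Hence, for unstructured $\Omega$, one concentration per patient at any common positive time gives nonsingular information on all ten parameters, almost everywhere.

The curve determines $k_a/V$ and the unordered pair $\{k_a,k_e\}$. A symmetry therefore agrees at each point with the identity or with the flip-flop map
$$(k_a,k_e,V)\mapsto(k_e,\ k_a,\ Vk_e/k_a).$$
Since both maps are affine in $z$, they are the only symmetries.

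For diagonal $\Omega$, as in [15], the flip-flop map creates the covariance $\omega_{k_e}^2>0$ between the first and the third component. It thus leaves the model. By Theorem 2, *one concentration per patient, at one of two times, determines a.e. parameter of the diagonal model uniquely.*

For unstructured $\Omega$, the flip-flop map has fixed points in the parameter space. At these points, the directions that it reverses lie in the kernel of $I(\theta)$. Hence, the exceptional set is not empty.

### 5.2 Parallel Elimination

For $f=(D/V)e^{-(k_1+k_2)t}$, no amount of data from one patient separates $k_1$ from $k_2$. The monomials $1/V$, $k_1/V$ and $k_2/V$ have independent exponents, and the only nontrivial symmetry exchanges $k_1$ and $k_2$. By Theorem 2, one observation per patient determines a.e. joint log-normal law of $(k_1,k_2,V)$ up to this exchange.

## 6 Conclusion

Identifiability of a population does not require as many observations per individual as there are random effects. For the models considered here, the only generic local obstruction is a constant linear relation among the sensitivities (Theorem 1). For rational ODE models, two groups of patients with one sample each identify as much as complete curves (Theorem 2). Theorem 3 extends the conclusion to unknown decoders, including deep tanh networks with a single output. Thus, the maximum likelihood estimator targeted by algorithms such as that of [15] remains a consistent estimator under the sparsest designs (Corollary 1).

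## A Appendix

Throughout, the zero set of a nonzero real analytic function on a connected open set is a null set.

### A.1 Preliminaries: Laurent Series along Lines

#### Proof of Lemma 1 (Lines)

Choose $z\in U'$ outside the zero sets of all functions $\alpha\cdot w\not\equiv0$ with $\alpha\in\mathbb Z^d$. This excludes a null set. Every integer vector orthogonal to $w(z)$ is then orthogonal to $E$. By Kronecker's theorem, for every $a\in E$ there are real $s_n\to\infty$ with $s_nw(z)\to a$ modulo $2\pi\mathbb Z^d$.

Let $p/q$ be the rational function at $z$. The identity
$$q(s)\,h_1(z+sw(z))=p(s)\,h_2(z+sw(z))$$
extends analytically to a strip around the imaginary axis. For small $a\in E$, the number $h_2(z+ia)$ is nonzero, and periodicity gives
$$h(z+ia)=\lim_{n\to\infty}h\big(z+is_nw(z)\big)=(p/q)(\infty).$$
The right-hand side does not depend on $a$. Hence, $a\cdot\nabla h(z)=0$ for all $a\in E$. This holds for a.e. $z\in U'$, and therefore identically. ∎

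#### Proof of Lemma 2 (Algebraic independence)

Suppose that $P(\nabla f)\equiv0$, with $P\ne0$ of minimal degree. By minimality, $w=(\nabla P)(\nabla f)$ is not identically zero. Differentiating the relation gives $\nabla^2f\,w=0$. Thus $\nabla f$, and with it $w$, is constant along the integral curves of $w$. These curves are therefore the lines $z+sw(z)$.

Apply Lemma 1 to each $h=\partial_jf$. The space $E$ contains the values of $w$, so it contains some $a\ne0$. Then $a\cdot\nabla\partial_jf=0$ for all $j$, i.e., $a\cdot\nabla f$ is constant. A derivative of a Laurent series has no constant term, so $a\cdot\nabla f=0$. This contradicts the linear independence. ∎

### A.2 Step 1: The Tilted Path

#### Proof of Lemma 3 (Independence along the path)

Put $w=\Omega\nabla f$, and let $\mathcal K$ be the field of fractions of $\mathcal R[\lambda]$. The operator
$$\mathcal D=\partial_\lambda-\big[(I+\lambda\,\Omega\nabla^2f)^{-1}w\big]\cdot\nabla_z$$
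is a derivation of $\mathcal K$. Near each point of $U\times\{0\}$, the functions $m=z+\lambda w(z)$ and $\lambda$ are coordinates. Since $\mathcal Dm=0$ and $\mathcal D\lambda=1$, the operator $\mathcal D$ is differentiation in $\lambda$ at fixed $m$.

*The constants of $\mathcal D$ are the real numbers.* Let $c\in\mathcal K$ be nonzero with $\mathcal Dc=0$. Write $c=\lambda^kp/q$ with $k\in\mathbb Z$ and $p,q\in\mathcal R[\lambda]$, where $p(\cdot,0)$ and $q(\cdot,0)$ are not identically zero. Choose a ball $U'\subset U$ on which neither vanishes. For $m\in U'$, the function $c$ is constant along the path for small $\lambda>0$, which forces $k=0$. With $h=c(\cdot,0)$, it follows that
$$c(z,\lambda)=h\big(z+\lambda w(z)\big)\qquad\text{for }z\in U'\text{ and small }\lambda .$$
The left-hand side is rational in $\lambda$, so Lemma 1 applies. If $\alpha\in\mathbb Z^d$ satisfies $\alpha\cdot w=(\Omega\alpha)\cdot\nabla f\equiv0$, then $\Omega\alpha=0$, and hence $\alpha=0$. Thus $E=\mathbb R^d$, and $h$ and $c$ are constant.

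*Independence.* Elements of a differential field are linearly independent over its constants if and only if their Wronskian is nonzero [14, Lemma 1.12]. Hence, $\det(\mathcal D^{\,l-1}g_j)_{l,j}$ is a nonzero element of $\mathcal K$. It cannot vanish on an open set, so the germs are independent for at least one $m$.

For this $m$, some $n\times n$ minor of the matrix of their Taylor coefficients at $\lambda=0$ is nonzero. By (4.1), this minor is a polynomial in the derivatives at $m$ of $f$ and of the coefficients of the $g_j$. It is therefore real analytic on $\mathbb R^d$, and nonzero for a.e. $m$. ∎

### A.3 Step 2: Regular Parameters

#### Proof of Proposition 1 (Regularity is generic)

Fix $\beta$ such that $f=f_\beta$ has independent $z$-derivatives. Fix $\Omega$ with $\Omega\alpha\ne0$ for all nonzero integer $\alpha$. This holds for every $\Omega$ in (C1) and for a.e. $\Omega$ in (C2).

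Let $(h_l)$ be a basis of $\mathcal H_\beta\subset\mathcal R$, and apply Lemma 3 to the $n$ functions $\lambda^jh_l$ with $0\le j\le4$. For a.e. $m$, there are then arbitrarily small $\lambda_1,\dots,\lambda_n>0$ for which the matrix
$$\big[\lambda_k^j\,h_l(z_m(\lambda_k))\big]_{k,(j,l)}\tag{A.1}$$
is invertible.

Write $\Omega=WW^\top$ with $W\in\mathbb R^{d\times r}$, and put $\Phi_\lambda(y)=\lambda f(m+Wy)+\|y\|^2/2$. Every minimizer of $\Phi_\lambda$ satisfies $\|y\|^2\le2\lambda(f(m)-\inf f)$. For small $\lambda$, the function $\Phi_\lambda$ is strictly convex on the unit ball, so the minimizer is unique. Its first-order condition gives $m+Wy=z_m(\lambda)$. Since $h_l$ grows at most exponentially, Laplace's method yields
$$\frac{\mathbb E_{m,\epsilon\Omega}[h_l\,e^{-\lambda f/\epsilon}]}{\mathbb E_{m,\epsilon\Omega}[e^{-\lambda f/\epsilon}]}=\frac{\int h_l(m+Wy)\,e^{-\Phi_\lambda(y)/\epsilon}dy}{\int e^{-\Phi_\lambda(y)/\epsilon}dy}\ \longrightarrow\ h_l(z_m(\lambda))\qquad(\epsilon\to0).$$

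Consider the matrix
$$M(\epsilon)=\big[s_k^j\,\mathbb E_{m,\epsilon\Omega}[h_l\,e^{-s_kf}]\big]_{k,(j,l)},\qquad s_k=\lambda_k/\epsilon_0 .$$
After a rescaling of rows and columns, $M(\epsilon_0)$ tends to (A.1) as $\epsilon_0\to0$. Fix $\epsilon_0$ such that $M(\epsilon_0)$ is invertible. With the $s_k$ now fixed, $\det M(\epsilon)$ is analytic on $(0,\infty)$, because $\epsilon$ enters only through the Gaussian density. Hence, $(\beta,m,\epsilon\Omega)$ is regular for all but countably many $\epsilon$.

The regular set is Borel. Indeed, (4.2) compares the ranks of two matrices with continuous entries, whose rows are indexed by rational $s$ and rational $z$, respectively. By Fubini's theorem, there is an $\epsilon$ such that $(\beta,m,\epsilon\Omega)$ is regular for a.e. $(\beta,m,\Omega)$. Multiplication by $\epsilon$ is a diffeomorphism of $\mathcal C$, which gives the claim. ∎

#### Proof of Lemma 4 (Immersion)

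Let $(c,a,B,\varsigma)$ be a tangent vector at $(\beta,m,\Omega,\sigma^2)$. By (2.2) and (2.3), the corresponding derivative of $\mathbb E_\theta[e^{-sx}]$ is $e^{s^2\sigma^2/2}$ times
$$\mathbb E_\vartheta\Big[e^{-sf}\Big(\tfrac{s^2}2\big(\nabla f^\top B\nabla f+\varsigma\big)-s\big(c\cdot\nabla_\beta f+a\cdot\nabla f+\tfrac12B:\nabla^2f\big)\Big)\Big].$$
Suppose that it vanishes for all $s>0$. By regularity, both inner brackets vanish on $\mathbb R^d$. Lemma 2, applied to the first, gives $B=0$ and $\varsigma=0$. The second then reads
$$c\cdot\nabla_\beta f+a\cdot\nabla f\equiv0,\tag{A.2}$$
so that $c=0$ and $a=0$. ∎

### A.4 Step 3: The Heat Equation

#### Proof of Proposition 2 (Equivalences are affine)

*Part 1, countably many smooth maps.* Let $n=\dim\mathcal P$. The set $\mathcal G$ has full measure by Proposition 1. By Lemma 4, the differentials of the smooth functions $L_s$ span the cotangent space at every point of $\mathcal G$. Hence, $\mathcal G$ is covered by countably many open sets $O$, on each of which some tuple $L=(L_{s_1},\dots,L_{s_n})$ is a diffeomorphism onto its image. Fix $O$ and $L$.

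The map $L$ is defined on all of $\mathcal P$. It sends the null set $\mathcal P\setminus\mathcal G$ to a null set, and its critical values form a null set by Sard's theorem [19, Chapter II]. In case (C2), $L$ is also smooth on each manifold of parameters with a fixed rank below $r$. These manifolds have dimension below $n$, so their images are null as well. Remove from $O$ the preimage of all these null sets.

For a remaining $\vartheta$, every equivalent $\vartheta'$ lies in $\mathcal G$ and is not a critical point of $L$. Cover the noncritical points by countably many open sets $O'$ on which $L$ is a diffeomorphism. Then $\vartheta'=\tau(\vartheta)$ for one of the countably many local diffeomorphisms
$$\tau=(L|_{O'})^{-1}\circ L|_O .$$

Fix $\tau$. Let $S$ be the set of $\vartheta$ for which $\tau(\vartheta)\in\mathcal G$ and the laws of $f$ and of $f^\circ$ agree at $\vartheta$ and $\tau(\vartheta)$. Let $S^*\subset S$ consist of its Lebesgue density points. Since $S\setminus S^*$ is null, it suffices to treat $\vartheta\in S^*$. The following fact is used repeatedly:

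> A smooth function that vanishes on $S^*$ vanishes there with all its derivatives.

Indeed, near a point with nonzero gradient the zero set would be a hypersurface, which has density zero. Induction gives the higher derivatives.

*Part 2, the heat equation.* Choose local coordinates $(\eta,y,\Sigma)$ for $\vartheta$ as follows. If $r=d$, take $(\beta,m,\Omega)$ and $W=I$. Otherwise, after permuting the components of $z$, write
$$W=\begin{pmatrix}I_r\\X\end{pmatrix},\qquad\Omega=W\Sigma W^\top,\qquad m=Wy+\begin{pmatrix}0\\m_2\end{pmatrix},\qquad\eta=(\beta,X,m_2).$$
Let $\partial_j=\partial/\partial y_j$. Let $\partial_{jl}$ be the derivative with respect to $\Sigma$ in the direction $e_je_l^\top+e_le_j^\top$. It is defined for $j=l$ in both covariance models, and for all $j,l$ in (C2). By (2.3), $\partial_{jl}L_s=\partial_j\partial_lL_s$. Since $L_s\circ\tau-L_s$ vanishes on $S^*$,
$$(\partial_{jl}-\partial_j\partial_l)(L_s\circ\tau)=0\qquad\text{on }S^*.\tag{A.3}$$

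Write $\tau=(\beta',m',\Omega')$ and $g(\zeta)=f_{\beta'}(m'+\zeta)$. These objects depend on $\vartheta$, and $\nabla$ denotes the gradient in $\zeta$. Then $L_s\circ\tau=\mathbb E[e^{-sg(\zeta)}]$ with $\zeta\sim\mathcal N(0,\Omega')$. By (2.3), the derivatives $\partial_j$ and $\partial_{jl}$ act under this expectation as
$$\mathcal A_j=\partial_j+\tfrac12\,\partial_j\Omega':\nabla^2,\qquad\mathcal A_{jl}=\partial_{jl}+\tfrac12\,\partial_{jl}\Omega':\nabla^2 .$$
The function $(\mathcal A_{jl}-\mathcal A_j\mathcal A_l)e^{-sg}$ is $e^{-sg}$ times a polynomial of degree at most four in $s$. Its coefficients are elements of $\mathcal H_{\beta'}$, evaluated at $m'+\zeta$. Since $\tau(\vartheta)$ is regular, (A.3) implies
$$(\mathcal A_{jl}-\mathcal A_j\mathcal A_l)\,e^{-sg}=0\qquad\text{for all }\zeta,\ s\text{ and }\vartheta\in S^*.\tag{A.4}$$

*Part 3, the coefficients.* All identities in this part hold on $S^*$. For $j=l$, the coefficient of $s^4$ in (A.4) is $-\frac14(\nabla g^\top\partial_j\Omega'\,\nabla g)^2$. By Lemma 2,
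$$\partial_j\Omega'=0.\tag{A.5}$$
All derivatives of $\partial_j\Omega'$ then vanish too, so $\mathcal A_j\mathcal A_l=\partial_j\partial_l$. The coefficient of $s^2$ now gives
$$q_{jl}(\nabla g)=\partial_jg\;\partial_lg,\qquad q_{jl}(\omega):=\tfrac12\,\omega^\top\partial_{jl}\Omega'\,\omega .\tag{A.6}$$

Put $A_j=\partial_jm'$. The vectors $\partial_j\tau=(\partial_j\beta',A_j,0)$ are linearly independent, because $\tau$ is a local diffeomorphism. Since $\tau(\vartheta)\in\mathcal G$, the $r$ functions
$$\partial_jg=A_j\cdot\nabla g+\partial_j\beta'\cdot\nabla_\beta f$$
are linearly independent as well.

Next, it is shown that
$$\partial_j\beta'=0.\tag{A.7}$$
There is nothing to prove for $n_\beta=0$. Otherwise, (C2) holds, and there is an index $l\ne j$. By (A.6) and Lemma 2, the nonzero quadratic forms satisfy $q_{jj}q_{ll}=q_{jl}^2$ as polynomials. If $q_{jj}$ were square-free, it would divide $q_{jl}$, so that $q_{jl}=c\,q_{jj}$ for a constant $c$. Then (A.6) would give $\partial_lg=c\,\partial_jg$, a contradiction.

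Hence, $q_{jj}=\pm\ell^2$ for a real linear form $\ell$, and the sign is positive by (A.6). Analytic functions on $\mathbb R^d$ form an integral domain, so $\partial_jg=\pm\ell(\nabla g)$. The independence of the derivatives of $f$ at $\beta'$ gives (A.7).

Now $\partial_jg=A_j\cdot\nabla g$, and the $A_j$ are linearly independent. By (A.6) and Lemma 2,
$$\partial_{jj}\Omega'=2A_jA_j^\top.\tag{A.8}$$
Apply $\partial_l$ to this identity. The left-hand side gives zero by (A.5), so $(\partial_lA_j)A_j^\top+A_j(\partial_lA_j)^\top=0$. Since $A_j\neq0$,
$$\partial_l\partial_jm'=0\qquad\text{for all }j,l.\tag{A.9}$$

*Part 4, conclusion.* Fix $\vartheta\in S^*$, and let $A=(A_1,\dots,A_r)$ at this point. For $u\in\ker\Omega'(\vartheta)$, the nonnegative function $u^\top\Omega'u$ has a minimum at $\vartheta$. Thus, (A.8) gives $u^\top A=0$. Both $A$ and $\Omega'$ have rank $r$, so their ranges agree, and $\Omega'=A\Sigma'A^\top$ with $\Sigma'\succ0$.

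By (A.5), (A.7), (A.9) and their derivatives, the map $y\mapsto\tau(\beta,m+Wy,\Omega)$ has the same Taylor series at $y=0$ as $y\mapsto(\beta',m'+Ay,\Omega')$. Moreover, $L_s\circ\tau-L_s$ vanishes to infinite order at $\vartheta$. Therefore,
$$y\mapsto L_s(\beta,m+Wy,\Omega)\qquad\text{and}\qquad y\mapsto L_s(\beta',m'+Ay,\Omega')$$
have the same Taylor series. Both are convolutions of a bounded function with a nondegenerate Gaussian on $\mathbb R^r$. They are therefore entire, and agree everywhere. This holds for every $s>0$, which proves (4.3).

The last argument only uses Assumption 1 and the equality of the laws on $S^*$. Hence, it applies to $f^\circ$ as well. ∎

### A.5 Step 4: Expansion at Infinity

#### Proof of Proposition 3 (Rigidity)

Let $\Gamma$ be the countable additive group generated by the exponents in the two representations. Perturb the common tame direction $v$ so that $\alpha\mapsto\alpha\cdot v$ is injective on $\Gamma$. Consider the ring of formal series $\sum_{\alpha\in\Gamma}c_\alpha e^{\alpha\cdot y}$ that have, for every $M$, only finitely many nonzero terms with $\alpha\cdot v\ge-M$. The expansions of $f$ and $g$ belong to this ring, and they converge on a common open set. Write $[h]_\alpha$ for the coefficient of $e^{\alpha\cdot y}$ in $h$.

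*Part 1, moments at infinity.* On the event $\|\xi\|\le R^{2/3}$, all arguments of $\Psi$ at the point $Rv+\xi$ are at most $e^{-cR}$, for some $c>0$ and all large $R$. In particular, $|f(Rv+\xi)|\le e^{CR}$ there. The complementary event has probability at most $e^{-c'R^{4/3}}$. The same holds for $g$ and $\xi'$, with common constants.

For $n\ge1$, put $\chi_R(x)=x^n\mathbf 1\{|x|\le e^{CR}\}$. Truncate the power series $\Psi^n$ at a sufficiently high degree, and integrate the finitely many remaining exponentials. For every $M$, this gives
$$\mathbb E\big[\chi_R(f(Rv+\xi))\big]=\sum_{\alpha\cdot v\ge-M}[f^n]_\alpha\,e^{\alpha^\top\Sigma\alpha/2}\,e^{R\,\alpha\cdot v}+o(e^{-MR})\qquad(R\to\infty).$$
The same expansion holds for $g$ with $\Sigma'$, and the left-hand sides agree. The rates $\alpha\cdot v$ are distinct, so the coefficients agree. Let $\Delta=\Sigma'-\Sigma$, and let $\Lambda$ multiply the coefficient of $e^{\alpha\cdot y}$ by $e^{\alpha^\top\Delta\alpha/2}$. Then
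$$f^n=\Lambda(g^n)\qquad\text{for all }n\ge0.\tag{A.10}$$
In particular, $f$ and $g$ have the same exponents. These span $\mathbb R^r$, because the partial derivatives of $f$ are independent.

*Part 2, $\Delta=0$.* Suppose that $\Delta\ne0$. Among the exponents of $g$ with $\Delta\alpha\ne0$, let $\alpha$ be the one with the largest $\alpha\cdot v$. Let $g_0$ be the finite sum of the terms of $g$ that precede it. Their exponents lie in $\ker\Delta$, so $\Lambda$ commutes with multiplication by $g_0$. By (A.10) and the binomial theorem, $f_1=f-g_0$ and $g_1=g-g_0$ satisfy
$$f_1^n=\Lambda(g_1^n).$$

Write $g_1=b\,e^{\alpha\cdot y}(1+\omega)$, where $b\neq0$ and all exponents of $\omega$ have a negative inner product with $v$. For an exponent $\gamma$ of $g_1$,
$$[g_1^n]_{(n-1)\alpha+\gamma}=b^np_\gamma(n),\qquad p_\gamma(n)=\sum_{j\ge0}\binom nj[\omega^j]_{\gamma-\alpha}.$$
Only finitely many of the numbers $[\omega^j]_{\gamma-\alpha}$ are nonzero. Hence, $p_\gamma$ is a polynomial, and $p_\gamma(1)\ne0$. Define $\tilde b$ and $\tilde p_\gamma$ in the same way for $f_1$.

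For $\gamma=\alpha$, comparing coefficients gives $\tilde b^{\,n}=b^ne^{n^2\alpha^\top\Delta\alpha/2}$ for all $n$. Thus, $\alpha^\top\Delta\alpha=0$ and $\tilde b=b$. For a general $\gamma$, it then follows that
$$\tilde p_\gamma(n)=p_\gamma(n)\,\exp\Big((n-1)\,\alpha^\top\Delta\gamma+\tfrac12\gamma^\top\Delta\gamma\Big).$$
A quotient of nonzero polynomials neither grows nor decays exponentially, so $\alpha^\top\Delta\gamma=0$. This also holds for the exponents $\gamma$ of $g_0$. Hence, $\Delta\alpha$ is orthogonal to a spanning set, which contradicts $\Delta\alpha\ne0$.

Therefore, $\Delta=0$. By (A.10), $f=g$ on an open set, and thus on $\mathbb R^r$. ∎

#### Proof of Lemma 5 (Rational models)

Let $q(u,\phi)$ be a common denominator of $F$ and $H$. The extended state $Y=(H,u,\phi,1/q)$ solves a polynomial system $\dot Y=P(Y)$ with constant coefficients, of degree at most some $\kappa\ge1$. The initial value $Y(0)$ is rational in $\phi$.

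Let $v'$ have rationally independent coordinates. Call a monomial $e^{\alpha\cdot z}$ with $\alpha\in\mathbb Z^d$ *decaying* if $\alpha\cdot v'<0$. Every nonzero Laurent polynomial is a single term times $1$ plus a combination of decaying monomials. Hence, there is a decaying monomial $\mu=e^{\gamma\cdot z}$ such that $\mu Y(0)$ is a convergent power series without constant term in decaying monomials $e^{\alpha_1\cdot z},\dots,e^{\alpha_J\cdot z}$. Include $\mu$ in this list.

The rescaled state $\tilde Y(\tilde t)=\mu Y(\mu^{\kappa-1}\tilde t)$ solves $\tilde Y'=\mu^\kappa P(\tilde Y/\mu)$. The right-hand side is a polynomial in $(\tilde Y,\mu)$, so the solution is analytic near $(\tilde t,\tilde Y(0),\mu)=0$. Consequently,
$$f(t,z)=\mu^{-1}\,\Psi\big(t\mu^{1-\kappa},e^{\alpha_1\cdot z},\dots,e^{\alpha_J\cdot z}\big)\tag{A.11}$$
for a convergent power series $\Psi$, whenever all its arguments are small.

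*(i).* Take a ball far out in the direction $v'$, and then a small $t>0$. On this ball, (A.11) is an absolutely convergent Laurent series. By Assumption 4, the function at any other positive time is a translate of this one.

*(ii).* For large $K$, the vector $v=v'-K\rho$ is nonzero. Choose a linear form $\ell$ with $\ell(v)=-K$. By Assumption 4,
$$f(t,z)=f\big(te^{\ell(z)},\,z-\ell(z)\rho\big).$$
Insert (A.11) on the right-hand side. The linear map $z\mapsto z-\ell(z)\rho$ sends $v$ to $v'$. Hence, the arguments of $\Psi$ become exponentials whose rates along $v$ are $-K+(1-\kappa)\gamma\cdot v'$ and $\alpha_j\cdot v'$. All of them are negative for large $K$.

*(iii).* If $a\cdot\nabla f(t,\cdot)\equiv0$ at one positive time, then this holds at all times by Assumption 4. Hence, $a=0$.

Likewise, a period $b$ of $f(t,\cdot)$ is a period at all times. It is therefore a period of every Taylor coefficient of $f$ at $t=0$, and each such coefficient is a rational function $Q(e^z)$. The numerator of $c\mapsto Q(e^{z+cb})-Q(e^z)$ is a finite sum of real exponentials that vanishes at all integers. It thus vanishes identically. Since $f$ is analytic in $t$, all translations along $b$ are symmetries, and $b=0$. ∎

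### A.6 Proofs of Theorems 1–3

#### Proof of Theorem 1 (Fisher information of one observation)

The density of $x$ is $p_\theta(x)=\mathbb E[\varphi_\sigma(x-f_\beta(z))]$, where $\varphi_\sigma$ is the density of $\mathcal N(0,\sigma^2)$. By (2.3), each score is the conditional expectation given $x$ of a polynomial in $\varepsilon$ whose coefficients grow at most exponentially in $z$. Hence, $I(\theta)$ is finite, and its kernel consists of the directions in which the derivative of $p_\theta$ vanishes.

Let Assumption 3 hold. Integrating the derivative of $p_\theta$ against $e^{-sx}$ shows that a direction in the kernel annihilates every $\mathbb E_\theta[e^{-sx}]$. Fubini's theorem applies here because $f$ is bounded below. By Proposition 1 and Lemma 4, the kernel is trivial for a.e. $\theta$.

Conversely, a nontrivial relation (A.2) at $\beta$ puts $(c,a,0,0)$ into the kernel for all $(m,\Omega,\sigma)$. If Assumption 3 fails, this happens on a set of positive measure.

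Now let $f$ be $\mathbb R^n$-valued. The converse is unchanged. The $z$-derivatives of a Laurent series are independent exactly when its exponents span $\mathbb R^d$, and $u\cdot f_\beta$ has the same exponents as $f_\beta$ for a.e. $u\in(0,\infty)^n$. By Fubini's theorem, there is a basis of such vectors $u$ for which Proposition 1 applies to each $u\cdot f$. For a direction in the kernel, the proof of Lemma 4, applied to $u\cdot x$, gives $B=0$, $\varsigma=0$ and (A.2) for $u\cdot f$. Since the vectors $u$ form a basis, (A.2) holds for $f$, and the direction is zero. ∎

#### Proof of Theorem 2 (One observation determines the law of the curve)

Put $f=f(t_1,\cdot)$. It satisfies Assumptions 2 and 3 by Lemma 5, so Theorem 1 gives the statement on the information. The implications (c)⇒(b)⇒(a) are immediate.

Let (a) hold. By Section 2.2, $\sigma'=\sigma$, and the noise-free laws agree at both times. Apply Proposition 2 with
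$$f^\circ=f(t_2,\cdot)=f(\cdot+b),\qquad b=\rho\log(t_2/t_1).$$
With $Tz=m'+A(z-m)$, it gives, for all $y$,
$$f(y+\xi)\overset d=f\big(T(y+\xi')\big),\qquad f(y+b+\xi)\overset d=f\big(T(y+\xi')+b\big).\tag{A.12}$$

Compare the first identity at $y+b$ with the second. The bounded continuous functions $e^{-f(T\cdot+Ab)}$ and $e^{-f(T\cdot+b)}$ have the same Gaussian convolution, so they are equal. Thus, $Ab-b$ is a period of $f$. By Lemma 5(iii), $A\rho=\rho$.

Choose $v'$ such that both $v'$ and $Av'$ have rationally independent coordinates. By Lemma 5(ii), the vectors $v=v'-K\rho$ and $Av=Av'-K\rho$ are tame for $f$ if $K$ is large. Hence, $v$ is tame for both $f$ and $f\circ T$. Proposition 3, applied to the first identity in (A.12), gives $f\circ T=f$ and $\Sigma'=\Sigma=\Omega$. Therefore, $m'=Tm$ and $\Omega'=A\Omega A^\top$.

Finally, $T$ commutes with translations along $\rho$. By Assumption 4, $f(t,Tz)=f(t,z)$ for all $t>0$, and by continuity for $t=0$. This is (c). ∎

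#### Proof of Corollary 1 (Maximum likelihood)

Pair the individuals of the two groups to obtain i.i.d. data. Uniformly on $\Theta_0$, for each time and a small $\delta>0$,
$$|\log p_\theta(x)|\le C(1+x^2),\qquad\mathbb E_\theta\big[e^{\delta(\|z\|^2+\varepsilon^2)}\,\big|\,x\big]\le C/p_\theta(x).$$
Hence, all conditional moments of $(z,\varepsilon)$ are bounded by polynomials in $|x|$. Since $n_\beta=0$, the derivatives of $\log p_\theta(x)$ are polynomials in such moments, with coefficients bounded on $\Theta_0$. Moreover, $x$ has moments of all orders.

Thus, the uniform strong law applies to the log-likelihood and its derivatives up to order three. By Theorem 2, $\theta_0$ is the unique maximizer of the expected log-likelihood on $\Theta_0$, and the information is nonsingular. This gives strong consistency and the statement on the Hessian. Asymptotic normality follows from the Taylor expansion of the score [20, Theorem 5.41]. ∎

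#### Proof of Theorem 3 (One observation determines the decoder)

The implication (b)⇒(a) is immediate. Let (a) hold, with $\vartheta\in\mathcal G$ outside the null set of Proposition 2. Then $\sigma'=\sigma$, and (4.3) holds. Put
$$\bar f(y)=f_\beta(m+Wy),\qquad\bar g(y)=f_{\beta'}(m'+Ay).$$
Their sets of tame directions are open and dense, so they intersect.

The partial derivatives of $\bar f$ are independent. Indeed, if $a\cdot\nabla\bar f\equiv0$, then $h=(Wa)\cdot\nabla f_\beta\in\mathcal H_\beta$ vanishes almost surely under $\vartheta$. By regularity, $h$ vanishes on $\mathbb R^d$, so $Wa=0$ and $a=0$.

Proposition 3 gives $\bar f=\bar g$ and $\Sigma=\Sigma'$. The map $T(m+Wy)=m'+Ay$ satisfies (b). ∎

#### Proof of Corollary 2 (Neural decoders)

Write $G(\xi)=f_\beta(W_1\xi+b_1)$, where $W_1\xi+b_1\in\mathbb R^d$ is the vector of first-layer preactivations and $\beta$ collects all later weights and biases. This is the model (2.1) with $m=b_1$, $\Omega=W_1W_1^\top$ and covariance model (C2). On matrices of full rank, $W_1\mapsto W_1W_1^\top$ is a submersion onto $\mathcal C$. Hence, null sets of parameters correspond to null sets of weights.

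The decoder is a real analytic function of $\beta$ and $(\tanh z_1,\dots,\tanh z_d)$, and this function is defined for all real arguments. This gives Assumption 1. Near $-\infty$ and $+\infty$, $\tanh z_j$ is a convergent power series in $e^{2z_j}$ and $e^{-2z_j}$, respectively. This gives Assumption 2. It also shows that, for $z_j=w_j\cdot y+b_j$, every $v$ that is not orthogonal to any nonzero $w_j$ is tame.

For Assumption 3, Fefferman's theorem [5] is used in the form stated in [21, Section I]. It concerns tanh networks in which all weights and biases are nonzero, the biases of a layer have distinct absolute values, and no ratio of two weights leaving the same node is a fraction with denominator at most $100$ times the squared width of the receiving layer. Two such networks with the same input-output map differ only by permutations and sign changes of hidden nodes.

Apply this to $\tanh\circ\,G$. The map from weights and biases to functions is then finite-to-one on a nonempty open set. Choose a point of this set at which the span of the derivatives of $G$ with respect to these parameters has maximal dimension. If the derivatives were dependent there, the constant rank theorem would give a curve of parameters with the same function, which is impossible.

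The derivatives with respect to $b_1$ and $\beta$ are restrictions of $\partial_{z_j}f_\beta$ and $\partial_{\beta_l}f_\beta$. These functions are therefore independent for one $\beta$, and by analyticity for a.e. $\beta$.

Theorem 3 now gives $\sigma'=\sigma$ and an affine bijection $O$ of $\mathbb R^r$ that preserves $\mathcal N(0,I_r)$ and satisfies $G=G'\circ O$. Such a map is orthogonal. ∎
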